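# An Adaptive Linearized Alternating Direction Multiplier Method Beyond Summable Step-Size Changes: The Sharp Threshold π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang's convergence theorem for the adaptive linearized alternating direction multiplier method requires the increases of the proximal coefficient to be summable. We replace this requirement by a bound on the accumulated lag between the primal and dual step sizes, and we determine the critical lag: it is π/2 steps. Below this value the iterates converge on every convex problem with a saddle point, provided that either the individual changes are small or the curvature test is strict enough. In the first case the test may use any constant above the optimal value 3/4. Above π/2 the method can diverge with two scalar unknowns. For slowly varying periodic step sizes of any shape we obtain a sharp Fourier criterion, which also applies to the classical method with a varying penalty.

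**Keywords:** linearized ADMM, adaptive step size, non-summable variation, parametric resonance, global convergence.

## 1 Introduction

We study the separable convex program
$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in X,\ y\in Y\}.\tag{1}$$
Here $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, the sets $X,Y$ are closed and convex, and $\theta_1,\theta_2$ are proper closed convex functions whose domains meet $X$ and $Y$. We assume that $A$ has full column rank and that the Lagrangian has a saddle point. No rank condition is placed on $B$.

The alternating direction method of multipliers (ADMM) [1, 2] minimizes
$$L_\beta(x,y,\lambda)=\theta_1(x)+\theta_2(y)-\lambda^T(Ax+By-b)+\tfrac\beta2\|Ax+By-b\|^2$$
in $x$, then in $y$, and then updates $\lambda$. Linearizing the quadratic term of the $y$-subproblem gives
$$\begin{cases}
x^{k+1}=\arg\min_{x\in X}L_{\beta_k}(x,y^k,\lambda^k),\\
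\tilde\lambda^k=\lambda^k-\beta_k(Ax^{k+1}+By^k-b),\\
y^{k+1}=\arg\min_{y\in Y}\{\theta_2(y)-(\tilde\lambda^k)^TBy+\frac{\beta_k\delta_k}2\|y-y^k\|^2\},\\
\lambda^{k+1}=\lambda^k-\beta_k(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{2}$$
For constant parameters the classical requirement is $\delta>\|B^TB\|$. He, Ma and Yuan [3] lowered it to $\delta>\frac34\|B^TB\|$ and showed that $\frac34$ is optimal.

Wang [4] fixes $\beta_k=\beta$, proposes $\delta_k$ from a Barzilai–Borwein quotient, and backtracks until the step $a^k=y^{k+1}-y^k$ satisfies
$$\textbf{Condition 1:}\qquad \delta_k\|a^k\|^2\ge c\,\|Ba^k\|^2,$$
where $c=1/(2\varepsilon)>1$. The main result [4, Theorem 3.4] is convergence of the iterates. Its proof uses Condition 1 and
$$\inf_k\delta_k>0,\qquad\sum_k\max\{0,\delta_{k+1}-\delta_k\}<\infty.\tag{3}$$
We treat (3) as the hypothesis of that theorem. The safeguard in [4] guarantees it once its cap $\|B^TB\|$ is raised above $c\|B^TB\|$.

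Summability conditions like (3) are standard for variable penalties [5], variable proximal terms [6, 7] and non-stationary Douglas–Rachford splitting [8, 9]. They force the parameters to converge. The linesearch of Malitsky and Pock [10] and the recent method ALiA [11] let the steps change indefinitely, but keep the ratio of the primal step to the dual step fixed.

We ask how far this ratio may move. The primal step in (2) is $1/(\beta_k\delta_k)$ and the dual step is $\beta_k$. Given a reference ratio $\gamma_k$ of bounded variation, put
$$\mu_k=\frac{\gamma_k}{\beta_k\delta_k},\qquad e_k=\mu_k-\beta_k.$$
With $\beta>0$ a lower bound for the $\beta_k$, we say that the *lag* is at most $D$ if
$$\Big|\sum_{k=i}^je_k\Big|\le D\beta\qquad\text{for all }i\le j.\tag{4}$$
Hypothesis (3) is the case $D=0$, with $\gamma_k=\beta^2\delta_k$. A fixed ratio also has $D=0$. When $D>0$, the ratio may oscillate forever. One of our results also uses
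$$\textbf{Condition 2:}\qquad \delta_k\|a^k-a^{k-1}\|^2\ge c\,\|B(a^k-a^{k-1})\|^2,$$
which needs no additional product with $B$.

For bounded parameters we prove convergence, with an $O(1/N)$ ergodic rate, in three regimes.

- **(I)** Condition 1 holds and $c(1+D)(1-2D)>1$ (Theorem 3.1). The case $D=0$ contains Wang's theorem.
- **(II)** $D<\pi/2$, both conditions hold with some $c>3/4$, and the individual changes are small enough (Theorem 3.2).
- **(III)** $D<\pi/2$, the penalty is fixed, and Condition 1 holds with $c$ large enough (Theorem 3.3). Here the changes need not be small.

Regimes (II) and (III) are the main results. In both, **π/2 cannot be replaced by a larger number** (Corollary 4.2). Both follow from a more general non-resonance condition, which is sharp for every slowly traversed periodic profile (Theorem 4.1).

The obstruction is the classical phenomenon of parametric resonance, studied in [12] for primal-dual dynamics with modulated problem data. The main work is to show that no convex problem, smooth or not, resonates more strongly than a harmonic oscillator. For this we combine the optimality conditions at all pairs of iterations with a Calderón-type frequency decomposition. The use of consecutive optimality conditions and function values to enlarge step sizes goes back to work such as [3, 13].

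Section 2 collects notation and an inequality for curves. Section 3 presents the algorithm and its convergence analysis. Section 4 proves sharpness, and Section 5 concludes.

## 2 Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R)$. We write $\Delta f_k=f_k-f_{k-1}$, $f^-=\max\{-f,0\}$ and $\hat f(\xi)=\int f(t)\mathrm e^{-\mathrm i\xi t}dt$.

### 2.1 Variational characterization

We absorb the indicator functions of $X,Y$ into $\theta_1,\theta_2$. Let $u=(x,y)$, $v=(y,\lambda)$, $w=(x,y,\lambda)$, and
$$\theta(u)=\theta_1(x)+\theta_2(y),\qquad L(u,\lambda)=\theta(u)-\lambda^T(Ax+By-b).$$
A point $w^*$ belongs to the set $\Omega^*$ of saddle points if and only if $Ax^*+By^*=b$ and $u^*$ minimizes $L(\cdot,\lambda^*)$. With $\theta^*$ the optimal value,
$$L(u^*,\lambda)=\theta^*\le L(u,\lambda^*)\qquad\text{for all }u,\lambda.\tag{5}$$

### 2.2 Some notation

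For the iterates of (2), set
$$r^k=\lambda^{k+1}-\lambda^k,\quad z^k=(a^k,r^k),\quad q^k=\beta_kBa^k,\quad \ell_k=L(u^{k+1},\tilde\lambda^k)-\theta^*,$$
$$\rho_k=\beta_k^2\delta_k=\gamma_k\beta_k/\mu_k,\qquad \xi_k=|\gamma_{k+1}-\gamma_k|,\qquad \nu_k=\|z^k\|^2+\|z^{k-1}\|^2.$$
Then $\tilde\lambda^k=\lambda^{k+1}+q^k$ and $\Delta\tilde\lambda^k=r^k+\Delta q^k$. Condition 1 reads $c\|q^k\|^2\le\rho_k\|a^k\|^2$.

**Assumption A.** For some $\beta>0$, $\Theta\ge2$ and $D\ge0$, we have $\beta\le\beta_k\le\Theta\beta$, $\mu_k\ge\beta/\Theta$ and (4). Moreover $\sum\xi_k<\infty$ and $\lim\gamma_k>0$.

Let $t_k=\sum_{j<k}\beta_j$ and $s_k=\sum_{j<k}e_j$. The *lag function* $s$ is the piecewise linear function on $[0,\infty)$ with $s(t_k)=s_k$. For a bounded real function $f$ and an integer $n\ge1$, define
$$\mathcal A_n(f)=\sup_I\frac2{|I|}\Big|\int_If(t)\,\mathrm e^{2\pi\mathrm int/|I|}\,dt\Big|,$$
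where $I$ ranges over the bounded intervals in $[0,\infty)$. This seminorm is unchanged by adding a constant to $f$ or by rescaling time. Subtracting the midrange of $f$ and using that $|\cos|$ has mean $2/\pi$, we get
$$\mathcal A_n(f)\le\tfrac2\pi(\sup f-\inf f),\qquad\text{hence}\qquad \mathcal A_n(s)\le\tfrac{2D}\pi\beta.\tag{6}$$

**Assumption B (non-resonance).** $\mathcal A_n(s)\le\alpha\beta$ for some $n\ge1$ and $\alpha<1$.

By (6), Assumption B holds with $n=1$ and $\alpha=2D/\pi$ whenever $D<\pi/2$.

### 2.3 An inequality for approximate saddle flows

Let $V=(V_1,V_2):\mathbb R\to\mathbb R^{n_2}\times\mathbb R^m$ be Lipschitz and constant near each of $\pm\infty$. Let $\ell$ be a bounded measurable real function with compact support. Define
$$P(t,t')=\langle V_1'(t'),V_1(t)-V_1(t')\rangle+\langle V_2'(t),V_2(t')-V_2(t)\rangle+\ell(t)-\ell(t').$$
Along the gradient flow of a convex–concave function with values $\ell(t)$, one has $P\ge0$. The next lemma needs this only approximately.

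**Lemma 2.1.** Given $n$, $D$ and $\epsilon\in(0,1)$, there is a real Schwartz function $\varphi$ with $\int\varphi=1$, depending only on these numbers, with the following property. Suppose that
$$\int P(t,t+h)^-\,dt\le K(1+\sqrt{|h|})\qquad\text{for all }h\in\mathbb R.\tag{7}$$
Let $s$ be continuous and zero on $(-\infty,0]$, with $|s|\le D$ and $\mathcal A_n(s)\le\alpha\le1$. Let $\bar V$ be Lipschitz and equal to $V$ outside a bounded interval. Then
$$\Big|\int s\,(\ell*\varphi)'\,dt\Big|\le\frac{\alpha+\epsilon}2\big(\|\bar V'\|_2+\epsilon\|V-\bar V\|_2\big)^2+\epsilon K.$$

*Proof.* **Step 1: a two-sided bound.** We have
$$P(t,t+h)+P(t+h,t)=-\tfrac12\tfrac d{dt}\|V(t+h)-V(t)\|^2,$$
and the right side has integral zero. Hence (7) implies
$$\int\big(|P(t,t+h)|+|P(t+h,t)|\big)dt\le4K(1+\sqrt{|h|}).$$
Let $J=\operatorname{diag}(-I,I)$, let $\Psi'=\ell$, and put
$$\Phi(t,t')=\tfrac12\langle V(t)-V(t'),J(V(t)-V(t'))\rangle-2\Psi(t)-2\Psi(t')+4\Psi\big(\tfrac{t+t'}2\big).$$
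This function is symmetric and vanishes on the diagonal. Also
$$\tfrac d{dh}\Phi(t-h,t+h)=P(t-h,t+h)-P(t+h,t-h)\quad\text{a.e.}$$
Integration in $h$ and $t$ gives
$$\int|\Phi(t-x,t-x')|\,dt\le2K|x-x'|\big(1+\sqrt{|x-x'|}\big).\tag{8}$$

**Step 2: one frequency band.** Choose an integer $j\ge1$, and then $\vartheta\in(0,1]$, such that $D/j+2\pi nj\vartheta D\le\epsilon/2$. Take a smooth real $\chi$ supported in $[1,1+\vartheta]$ with $\int\chi(x)^2dx/x=1$. For $0<\omega\le1$ define
$$\hat\psi_\omega(\xi)=\chi(\xi/\omega),\quad \hat\kappa_\omega(\xi)=\chi(\xi/(2\omega))^2,\quad \zeta_\omega=V'*\psi_\omega,\quad Z_\omega=\ell*\kappa_\omega'.$$
The image of the measure $\psi_\omega'(x)\psi_\omega'(x')\,dx\,dx'$ under $(x,x')\mapsto(x+x')/2$ has Fourier transform $(\mathrm i\xi/2)^2\hat\psi_\omega(\xi/2)^2$. Its density is therefore $\kappa_\omega''/4$. Terms of $\Phi$ that depend on only one variable integrate to zero against this measure. Consequently
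$$\iint\psi_\omega'(x)\psi_\omega'(x')\Phi(t-x,t-x')\,dx\,dx'=Z_\omega(t)-\zeta_\omega(t)^TJ\zeta_\omega(t).$$
Since $\psi_\omega'(x)=\omega^2\psi_1'(\omega x)$, estimate (8) yields
$$\|Z_\omega\|_1\le\|\zeta_\omega\|_2^2+C_\chi K\sqrt\omega.\tag{9}$$

**Step 3: pairing with $s$.** Bernstein's inequality states that $\|g'\|_1\le\Omega\|g\|_1$ if $g\in L^1$ and $\hat g$ is supported in $[-\Omega,\Omega]$. Apply it to $g(t)=\mathrm e^{-2\mathrm i\omega t}Z_\omega(t)$ with $\Omega=2\omega\vartheta$. For $0\le x\le T:=\pi nj/\omega$, it gives
$$\|Z_\omega(\cdot+x)-\mathrm e^{2\mathrm i\omega x}Z_\omega\|_1\le2\pi nj\vartheta\|Z_\omega\|_1.$$
The set $[t,t+T]\cap[0,\infty)$ splits into at most $j$ intervals of length $T/j$ and one shorter interval. Thus
$$\Big|\frac1T\int_0^Ts(t+x)\mathrm e^{2\mathrm i\omega x}dx\Big|\le\frac\alpha2+\frac Dj.$$
Inserting both bounds into $\int sZ_\omega=\frac1T\int_0^T\!\int s(t+x)Z_\omega(t+x)\,dt\,dx$, we obtain
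$$\Big|\int sZ_\omega\Big|\le\frac{\alpha+\epsilon}2\|Z_\omega\|_1.\tag{10}$$

**Step 4: all low frequencies.** Choose $0<\omega_0\le\epsilon/2$ with $4C_\chi\sqrt{\omega_0}\le\epsilon$. Define
$$\hat\varphi(\xi)=\int_{|\xi|/(2\omega_0)}^\infty\chi(x)^2\,\frac{dx}x.$$
This function is smooth, even, compactly supported and equal to $1$ near $0$. Comparing Fourier transforms shows that $\varphi'=2\operatorname{Re}\int_0^{\omega_0}\kappa_\omega'\,d\omega/\omega$. The integral converges in $L^1$ because $\|\kappa_\omega'\|_1=O(\omega)$. By (9) and (10),
$$\Big|\int s(\ell*\varphi)'\Big|\le(\alpha+\epsilon)\int_0^{\omega_0}\|\zeta_\omega\|_2^2\frac{d\omega}\omega+\epsilon K.$$
As $V$ is real, Plancherel's theorem bounds the last integral by
$$\frac1{4\pi}\int_{|\xi|\le\epsilon}\|\widehat{V'}(\xi)\|^2d\xi\le\frac12\big(\|\bar V'\|_2+\epsilon\|V-\bar V\|_2\big)^2.\qquad\blacksquare$$

## 3 Algorithm and convergence analysis

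### 3.1 New algorithm

Theorems 3.1–3.3 apply to any rule for choosing the parameters, including rules that depend on the iterates. The following rule enforces their hypotheses without knowing $\|B\|$ and without recomputing a step. It has one version for each regime (I)–(III).

---

**Algorithm 1.** Adaptive linearized ADMM with bounded lag.

**Step 0.** Choose $\beta>0$, $\Theta\ge2$, $\tau>1$, $\gamma_0>0$, summable $\epsilon_k\ge0$, and $(y^0,\lambda^0)$. Choose $c$ and $D$ for the desired regime. Set $s_0=0$, $a^{-1}=0$, $\beta_{-1}=\beta$, $k=0$.

**Step 1.** Choose any $\beta_k\in[\beta,\Theta\beta]$ and $\delta_k>0$ with $\mu_k\ge\beta/\Theta$ and $|s_k+e_k|\le D\beta/2$. In regime (III), take $\beta_k=\beta$. In regime (II), also require
$$|e_k|\le\eta\beta,\qquad|\beta_k-\beta_{k-1}|\le\eta\beta,\tag{11}$$
with $\eta$ from Theorem 3.2. Set $s_{k+1}=s_k+e_k$.

**Step 2.** Compute $w^{k+1}$ by (2).

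**Step 3.** Test Condition 1, and in regime (II) also Condition 2. If a test fails, set $\gamma_{k+1}=\tau\gamma_k$. Otherwise choose $\gamma_{k+1}\in[\gamma_k/(1+\epsilon_k),\gamma_k]$.

**Step 4.** Increase $k$ by one and return to Step 1.

---

Step 1 is always feasible, with $\beta_k=\beta_{k-1}$ and $e_k=0$. Following [4], one may take the admissible $\delta_k$ closest to a multiple of $\|Ba^{k-1}\|^2/\|a^{k-1}\|^2$.

**Lemma 3.1.** In Algorithm 1 the tests fail only finitely often, and Assumption A holds.

*Proof.* We have $\delta_k\ge\gamma_k/(\Theta(\Theta+D)\beta^2)$, and both tests hold when $\delta_k\ge c\|B\|^2$. So $\gamma_k$ increases only while it is below a fixed level, and it is bounded. After $f$ failures, $\gamma_k\ge\gamma_0\tau^f/\prod_j(1+\epsilon_j)$. Hence $f$ is bounded, and $\gamma_k$ is eventually nonincreasing with a positive limit. Step 1 gives the remaining requirements. ∎

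### 3.2 Global convergence analysis

We say that the iterates have **property (C)** if

- $w^k$ converges to a point of $\Omega^*$ and $\sum\|v^{k+1}-v^k\|^2<\infty$;
- the averages $\bar u^N=t_N^{-1}\sum_{k<N}\beta_ku^{k+1}$ satisfy $|\theta(\bar u^N)-\theta^*|+\|A\bar x^N+B\bar y^N-b\|=O(1/N)$.

Discarding finitely many iterations does not affect (C). All hypotheses below are therefore needed only from some index on. Throughout this subsection, Assumption A holds and Condition 1 holds with $c>3/4$.

**Normalization.** Dividing $\theta,\lambda^k,\beta_k$ by $\beta$ and $\gamma_k$ by $\beta^2$, we arrange $\beta=1$. Next let $\gamma=\lim\gamma_k$ and replace $y,B,\delta_k,\gamma_k$ by $\sqrt\gamma\,y$, $B/\sqrt\gamma$, $\delta_k/\gamma$, $\gamma_k/\gamma$. These changes preserve (2) and all hypotheses. For any prescribed $\eta\in(0,1/10]$, discarding initial iterations then gives
$$\sum\xi_k\le\eta,\qquad|\gamma_k-1|\le\eta.\tag{12}$$
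The letter $C$ and the $O(\cdot)$ terms in the estimates denote constants that depend only on $\Theta$ and $D$. In particular, $\beta_k,\mu_k,\rho_k\in[1/C,C]$ and $\|q^k\|\le C\|a^k\|$.

Fix $w^*\in\Omega^*$ and define
$$E_k=\tfrac{\gamma_k}2\|y^k-y^*\|^2+\tfrac12\|\lambda^k-\lambda^*\|^2,\qquad G_k=\tfrac{\gamma_k}2\|a^k\|^2+\tfrac12\|r^k\|^2+\langle r^k,q^k\rangle,$$
$$R_N=\sum_{k<N}\|z^k\|^2,\qquad M_N=\max_{k\le N}\|v^k-v^*\|^2,\qquad K_N=R_N+M_N.$$
We first prove four lemmas. Inequality (15) below extends [4, Lemma 3.4] by retaining the Lagrangian value $\ell_k$.

**Lemma 3.2.** For all $i,k\ge0$,
$$\mu_k\ell_k\le\gamma_k\langle a^k,y^*-y^{k+1}\rangle,\qquad \beta_k\ell_k\ge\langle r^k,\tilde\lambda^k-\lambda^*\rangle,\tag{13}$$
$$P_{k,i}:=\frac{\gamma_i}{\mu_i}\langle a^i,y^{k+1}-y^{i+1}\rangle+\frac1{\beta_k}\langle r^k,\tilde\lambda^i-\tilde\lambda^k\rangle+\ell_k-\ell_i\ge0,\tag{14}$$
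$$E_{k+1}\le E_k-G_k-e_k\ell_k+\tfrac12\xi_k\|y^{k+1}-y^*\|^2.\tag{15}$$
For $k\ge1$, with $b_k=\beta_k/\beta_{k-1}$,
$$\begin{aligned}\langle a^k,\rho_ka^k-b_k\rho_{k-1}a^{k-1}\rangle&\le\langle q^k,r^k+\Delta q^k\rangle,\\ \langle r^k-b_kr^{k-1}+q^k,\;r^k+\Delta q^k\rangle&\le0.\end{aligned}\tag{16}$$
Finally,
$$|\ell_k|\le C\|z^k\|\sqrt{M_{k+1}}\quad(k\ge0),\qquad|\Delta\ell_k|\le C\nu_k\quad(k\ge1).\tag{17}$$

*Proof.* The optimality conditions in (2) are
$$A^T\tilde\lambda^k\in\partial\theta_1(x^{k+1}),\qquad B^T\tilde\lambda^k-\beta_k\delta_ka^k\in\partial\theta_2(y^{k+1}).$$
Also $Ax^{k+1}+By^{k+1}-b=-r^k/\beta_k$. Monotonicity of the two subdifferentials at the indices $k-1$ and $k$ gives (16). The same relations give, for all $u$ and $\lambda$,
$$\begin{aligned}L(u,\tilde\lambda^k)&\ge\theta^*+\ell_k-\tfrac{\gamma_k}{\mu_k}\langle a^k,y-y^{k+1}\rangle,\\ L(u^{k+1},\lambda)&=\theta^*+\ell_k+\tfrac1{\beta_k}\langle r^k,\lambda-\tilde\lambda^k\rangle.\end{aligned}\tag{18}$$
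Taking $u=u^*$ and $\lambda=\lambda^*$ and using (5) gives (13). Evaluating $L(u^{k+1},\tilde\lambda^i)$ by the first line with index $i$ and the second with index $k$ gives (14).

Subtracting the two inequalities in (13) and expanding the inner products gives (15). The first bound in (17) follows from (13). The second follows from $P_{k-1,k}\ge0$ and $P_{k,k-1}\ge0$. ∎

**Lemma 3.3.** Suppose that for some $\kappa>0$ and $C_0<\infty$,
$$\kappa\big(\|v^N-v^*\|^2+R_N\big)\le C_0+\tfrac\kappa4K_N\qquad\text{for all }N\ge0.\tag{19}$$
Then (C) holds.

*Proof.* Apply (19) at $N$ and at an index where $M_N$ is attained. Adding gives $\kappa K_N\le2C_0+\frac\kappa2K_N$. So $v^k$ is bounded and $\sum\|z^k\|^2<\infty$. By (17), $\ell_k\to0$ and $\sum|\Delta\ell_k|<\infty$. Since $s_k$ is bounded, summation by parts shows that $\sum e_k\ell_k$ converges.

For every choice of $w^*\in\Omega^*$, (15) now has the form $E_{k+1}\le E_k+f_k$ with $\sum f_k$ convergent. Then $E_k-\sum_{j<k}f_j$ is nonincreasing and bounded below, so $E_k$ converges.

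The identity $Ax^{k+1}=b-By^{k+1}-r^k/\beta_k$ shows that $w^k$ is bounded and that any cluster point $w^\infty$ is feasible. By (18) and lower semicontinuity, $u^\infty$ minimizes $L(\cdot,\lambda^\infty)$. Thus $w^\infty\in\Omega^*$. With $w^*=w^\infty$, the limit of $E_k$ is zero. Hence $v^k\to v^\infty$, and then $x^k\to x^\infty$.

For the rate, note that $A\bar x^N+B\bar y^N-b=(\lambda^0-\lambda^N)/t_N$ and
$$\beta_k(\theta(u^{k+1})-\theta^*)=\mu_k\ell_k-e_k\ell_k-\tfrac12\big(\|\lambda^{k+1}\|^2-\|\lambda^k\|^2+\|r^k\|^2\big)-\langle q^k,r^k\rangle.$$
By (13), $\mu_k\ell_k\le\frac{\gamma_k}2(\|y^k-y^*\|^2-\|y^{k+1}-y^*\|^2)$. So the partial sums of the right side are bounded above. Jensen's inequality gives the upper bound on $\theta(\bar u^N)-\theta^*$, and (5) gives the lower bound. ∎

**Truncation.** For the next two lemmas and Theorems 3.2 and 3.3, fix $N\ge1$ and write $R,M,K$ for $R_N,M_N,K_N$. Call $k\in\mathbb Z$ *active* if $0\le k<N$.

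Freeze $(v^k,\gamma_k)$ at $(v^0,\gamma_0)$ for $k<0$ and at $(v^N,\gamma_N)$ for $k>N$. For inactive $k$, set $z^k,q^k,\ell_k,\xi_k$ to zero and $\tilde\lambda^k=\lambda^{k+1}$. For $k<0$, set $\beta_k=\mu_k=1$, $t_k=k$ and $s_k=0$. Sums without limits then run over $\mathbb Z$. With $\bar z^k=(z^k+z^{k-1})/2$ and $\bar R=\sum\|\bar z^k\|^2$, the parallelogram law gives
$$R-\bar R=\tfrac14\sum\|\Delta z^k\|^2.$$

We now interpolate each variable on its own clock. Put $\hat v^k=(\sqrt{\gamma_k}(y^k-y^*),\lambda^k-\lambda^*)$. Define piecewise linear curves and a step function by
$$V_1(t_k+s_k)=\hat v_1^k,\quad V_2(t_k)=\hat v_2^k,\quad \bar V(t_k)=\tfrac12(\hat v^k+\hat v^{k-1}),\quad \ell=\ell_k\text{ on }[t_k,t_{k+1}).$$
The nodes of $V_1$ have spacing $\mu_k$.

**Lemma 3.4.** The pair $(V,\ell)$ satisfies (7) with $CK$ in place of $K$. Moreover $\sum|\Delta\ell_k|\le CK$, $\|V-\bar V\|_2^2\le CK$, and
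$$\|\bar V'\|_2^2\le\bar R+C\eta K,\qquad \|V'\|_2^2\le\sum\Big(\frac{\|a^k\|^2}{\mu_k}+\frac{\|r^k\|^2}{\beta_k}\Big)+C\eta K.$$

*Proof.* The bound on $\sum|\Delta\ell_k|$, including the two end jumps, follows from (17). Next,
$$\hat v^{k+1}-\hat v^k=(\sqrt{\gamma_k}\,a^k,r^k)+O(\xi_k\sqrt M).\tag{20}$$
Together with (12) and $\beta_k\ge1$, this gives both bounds on the derivatives.

Let $k(t)$ and $i(t)$ be the indices of the intervals containing $t$ in the grids $(t_k)$ and $(t_k+s_k)$. Then $|k(t)-i(t)|\le D+1$. Put
$$H(t)=\sum_{|j-k(t)|\le D+3}\big(\|z^j\|+\xi_j\sqrt M\big),\qquad\text{so that}\qquad\|H\|_2^2\le CK.$$
By (20), $\|V'(t)\|+\|V(t)-\bar V(t)\|\le CH(t)$. Only (7) remains to be proved.

Let $k=k(t)$ and $i=i(t')$. By (20),
$$V_1'(t')=\sqrt{\gamma_i}\,a^i/\mu_i+O(\xi_i\sqrt M),\qquad V_2'(t)=r^k/\beta_k,$$
$$V_1(t)-V_1(t')=\sqrt{\gamma_i}(y^{k+1}-y^{i+1})+O\big(H(t)+H(t')+|\gamma_k-\gamma_i|\sqrt M\big),$$
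$$V_2(t')-V_2(t)=\tilde\lambda^i-\tilde\lambda^k+O\big(H(t)+H(t')\big).$$
These relations compare $P(t,t')$ with $P_{k,i}$. If both indices are active, then $P_{k,i}\ge0$. If neither is, then $P_{k,i}=0$. If exactly one is, then (17) gives $P_{k,i}\ge-C\sqrt M(\|z^k\|+\|z^i\|)$.

The sequence $\Gamma_k=\sum_{j<k}\xi_j+\mathbf 1_{k\ge0}+\mathbf 1_{k\ge N}$ is nondecreasing with values in $[0,3]$. We have $|\Gamma_k-\Gamma_i|\ge|\gamma_k-\gamma_i|$ always, and $|\Gamma_k-\Gamma_i|\ge1$ if exactly one index is active. Therefore
$$P(t,t')^-\le C\Big[H(t)^2+H(t')^2+\xi_iM+\sqrt M\big(H(t)+H(t')\big)|\Gamma_k-\Gamma_i|\Big]+|\ell_{k(t')}-\ell_{i(t')}|.$$
Set $t'=t+h$ and integrate in $t$. The terms without $\Gamma$ contribute at most $CK$. Since $|k-i|\le p:=\lceil|h|+D+2\rceil$,
$$\int|\Gamma_{k(t)}-\Gamma_{i(t+h)}|^2dt\le C\sum_k(\Gamma_{k+p}-\Gamma_{k-p})\le C(1+|h|).$$
By the Cauchy–Schwarz inequality, the remaining term contributes at most $CK\sqrt{1+|h|}$. ∎

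**Lemma 3.5.** Suppose that Condition 2 and (11) also hold, and let $\sigma=1-\frac3{4c}$. Then
$$\sum G_k\ge\tfrac12\bar R+\tfrac\sigma3(R-\bar R)-C\|z^0\|^2-C\eta R.$$

*Proof.* Here $\rho_k$ and $b_k$ are $1+O(\eta)$. Let $1\le k<N$. By (16), both
$$m_1=\langle q^k,r^k+\Delta q^k\rangle-\langle a^k,\Delta a^k\rangle\quad\text{and}\quad m_2=-\langle\Delta r^k+q^k,r^k+\Delta q^k\rangle$$
are at least $-C\eta\nu_k$. Put $S_k=\frac78\|a^k\|^2+\frac38\|r^k\|^2-\frac12\|q^k\|^2$. Expanding both sides verifies the identity
$$\begin{aligned}\tfrac12\|z^k\|^2+\langle r^k,q^k\rangle={}&\tfrac54m_1+\tfrac14m_2+\Delta S_k+\tfrac12\|\bar z^k\|^2\\&+\tfrac34\|\Delta a^k\|^2-\tfrac9{16}\|\Delta q^k\|^2+\tfrac14\|\Delta r^k+\tfrac12\Delta q^k\|^2.\end{aligned}\tag{21}$$
Since $\Delta q^k=\beta_kB\Delta a^k+(b_k-1)q^{k-1}$, Condition 2 gives $\|\Delta q^k\|^2\le\frac1c\|\Delta a^k\|^2+C\eta\nu_k$. Hence
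$$\|\Delta z^k\|^2\le\tfrac53\|\Delta a^k\|^2+2\|\Delta r^k+\tfrac12\Delta q^k\|^2+C\eta\nu_k,$$
and the second line of (21) is at least $\frac\sigma{12}\|\Delta z^k\|^2-C\eta\nu_k$. The left side of (21) is $G_k+O(\eta\nu_k)$.

Sum over $1\le k<N$. By Condition 1, $S_{N-1}\ge(\frac5{24}-C\eta)\|z^{N-1}\|^2$. This covers the term
$$\tfrac12\|\bar z^N\|^2+\tfrac\sigma{12}\|\Delta z^N\|^2\le\tfrac5{24}\|z^{N-1}\|^2.$$
All terms with index $0$ are $O(\|z^0\|^2)$. ∎

**Theorem 3.1.** Let Assumption A and Condition 1 hold with $c(1+D)(1-2D)>1$. Then the iterates of (2) have property (C).

*Proof.* Put $\sigma_k=s_k-\inf_js_j$ and $h_k=\sigma_k/\beta_{k-1}$, both in $[0,D]$. Put $d^k=r^k+q^k$. By hypothesis, $1+h>1/(c(1-2h))$ on $[0,D]$. So there are $\vartheta\in(2D,1)$ and $\kappa_1>0$ with
$$1+h-\frac1c\Big(1+\frac{2h\vartheta}{\vartheta-2h}\Big)\ge\kappa_1\qquad(0\le h\le D).$$
For $k\ge1$ define
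$$T_k=\frac\vartheta4\|d^{k-1}\|^2+\frac{h_k\vartheta}{\vartheta-2h_k}\|q^{k-1}\|^2,\qquad W_k=E_k+\sigma_k\ell_{k-1}+T_k.$$
For every vector $p$, Young's inequality gives
$$h_k\langle r^{k-1},p-q^{k-1}\rangle\le h_k\big\|\tfrac12(d^{k-1}+p)-q^{k-1}\big\|^2\le T_k+\tfrac\vartheta4\|p\|^2.$$
With $p=\lambda^*-\lambda^k$, this and (13) show that $W_k\ge E_k/2$. With $p=d^k$, this and $P_{k-1,k}\ge0$ show that
$$\sigma_k\Delta\ell_k\le-\frac{\sigma_k\rho_k}{\beta_k}\|a^k\|^2+T_k+\frac\vartheta4\|d^k\|^2.$$
We also have $2G_k=\gamma_k\|a^k\|^2+\|d^k\|^2-\|q^k\|^2$ and
$$\gamma_k+2\sigma_k\rho_k/\beta_k=\rho_k\big(1+(\sigma_k+\sigma_{k+1})/\beta_k\big)\ge\rho_k(1+h_{k+1}).$$
Combining these relations with (15) and Condition 1, we obtain
$$W_{k+1}\le W_k-\tfrac{\kappa_1\rho_k}2\|a^k\|^2-\tfrac{1-\vartheta}2\|d^k\|^2+\tfrac12\xi_k\|y^{k+1}-y^*\|^2.$$
Since $\|z^k\|^2\le C(\|a^k\|^2+\|d^k\|^2)$, summation gives $\kappa(\|v^N-v^*\|^2+R_N)\le C_0+\frac\eta2M_N$, with $\kappa>0$ independent of $\eta$. Take $\eta\le\kappa/2$ in (12) and apply Lemma 3.3. ∎

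For example, with $c=2$ and a fixed penalty, the primal step may alternate forever between $75\%$ and $125\%$ of a reference value.

**Theorem 3.2.** For all $c>3/4$, $\Theta$, $D$, $n$ and $\alpha<1$, there is $\eta>0$, depending only on these numbers, with the following property. If Assumptions A and B, Conditions 1 and 2, and (11) hold, then the iterates of (2) have property (C). Assumption B is automatic when $D<\pi/2$.

*Proof.* Let $\epsilon\in(0,1)$ and take $\varphi$ from Lemma 2.1. Then
$$\sum e_k\ell_k=\int s'\ell=-\int s\,(\ell*\varphi)'+\int s'\,(\ell-\ell*\varphi).$$
Here $|s'|\le\eta$ and
$$\|\ell-\ell*\varphi\|_1\le\Big(\sum|\Delta\ell_k|\Big)\int|t\varphi(t)|\,dt\le C_\epsilon K,$$
where $C_\epsilon$ depends only on $\epsilon,n,\Theta,D$. Lemmas 2.1 and 3.4 therefore give
$$\Big|\sum e_k\ell_k\Big|\le\tfrac\alpha2\bar R+(C\epsilon+C_\epsilon\eta)K.$$
Summing (15) over the active indices and using Lemma 3.5, we find
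$$E_N+\tfrac{1-\alpha}2\bar R+\tfrac\sigma3(R-\bar R)\le E_0+C\|z^0\|^2+(C\epsilon+C_\epsilon\eta)K.$$
Let $\kappa=\min\{\frac14,\frac{1-\alpha}2,\frac\sigma3\}$. Choose $\epsilon$, and then $\eta$, so that $C\epsilon+C_\epsilon\eta\le\kappa/4$. These choices do not depend on $N$ or on the problem. Thus (19) holds, and Lemma 3.3 applies. ∎

The next theorem uses only Wang's test and allows large jumps.

**Theorem 3.3.** For all $\Theta$, $D$, $n$ and $\alpha<1$, there is $c_0$, depending only on these numbers, with the following property. If $\beta_k\equiv\beta$, Assumptions A and B hold, and Condition 1 holds with $c\ge c_0$, then the iterates of (2) have property (C). Assumption B is automatic when $D<\pi/2$.

*Proof.* We take $c_0=\eta^{-2}$, with $\eta$ in (12) to be chosen. Then $\|q^k\|\le C\eta\|a^k\|$. Put
$$p^k=\rho_ka^k,\qquad g^k=(p^k,r^k),\qquad U_k=\|p^k\|^2,\qquad\mathcal E=\sqrt{K(\|z^0\|^2+\eta K)}.$$

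*The vectors $g^k$ change slowly.* By (16), $\langle g^k,\Delta g^k\rangle\le C\eta\nu_k$ for $1\le k<N$. Since $2\langle g^k,\Delta g^k\rangle=\Delta(\|g^k\|^2)+\|\Delta g^k\|^2$, summation gives
$$\sum\|\Delta g^k\|^2\le2\|g^0\|^2+C\eta R,$$
the two end jumps included. By the Cauchy–Schwarz inequality,
$$\sum\big(|\Delta U_k|+|\Delta(\|r^k\|^2)|\big)\le C\mathcal E.\tag{22}$$
For $1\le k<N$, (14) gives
$$-\langle p^{k-1},a^k\rangle+\langle r^k,r^k+\Delta q^k\rangle\le\Delta\ell_k\le-\langle p^k,a^k\rangle+\langle r^{k-1},r^k+\Delta q^k\rangle.$$
Use $a^k=\mu_kp^k/\gamma_k$ here, and use (17) for $k=0$ and $k=N$. This yields
$$\sum\big|\Delta\ell_k-\|r^k\|^2+\mu_kU_k\big|\le C\mathcal E.\tag{23}$$

*A corrected Lagrangian value.* Put $\tilde\ell_k=\ell_k+s_{k+1}U_k$, so that $\Delta\tilde\ell_k=\Delta\ell_k+e_kU_k+s_k\Delta U_k$. By (22) and (23), $\sum|\Delta\tilde\ell_k-\|r^k\|^2+U_k|\le C\mathcal E$. Applying (22) again,
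$$\sum|\Delta^2\tilde\ell_k|\le C\mathcal E.\tag{24}$$
Let $\tilde\ell$ be piecewise linear with $\tilde\ell(k+1)=\tilde\ell_k$.

As $s_k$ is bounded, summation by parts with (22) and (24) shows that the three sums
$$\sum e_kU_k,\qquad\sum(s_{k+1}^2-s_k^2)U_k,\qquad\sum e_k\Delta\tilde\ell_k$$
are $O(\mathcal E)$. Using $2e_ks_{k+1}=s_{k+1}^2-s_k^2+e_k^2$ and $\mu_k=1+e_k$, we obtain
$$\int s'\tilde\ell=\sum e_k\big(\tilde\ell_k-\tfrac12\Delta\tilde\ell_k\big)=\sum e_k\ell_k+\tfrac12\sum e_k^2U_k+O(\mathcal E),$$
$$\sum G_k=\tfrac12\sum\|g^k\|^2+\tfrac12\sum e_k^2U_k+O(\mathcal E).$$
The terms in $e_k^2$ cancel, leaving
$$\sum(G_k+e_k\ell_k)=\tfrac12\sum\|g^k\|^2-\int s\,\tilde\ell'+O(\mathcal E).\tag{25}$$

*Application of Lemma 2.1.* Since $\|\tilde\ell-\ell\|_1\le CK$, the pair $(V,\tilde\ell)$ also satisfies (7) with constant $CK$. By Lemma 3.4,
$$\|V'\|_2^2\le\sum(\mu_kU_k+\|r^k\|^2)+C\eta K\le\sum\|g^k\|^2+C\mathcal E.$$
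By (24), $\|\tilde\ell'-\tilde\ell'*\varphi\|_1\le C_\epsilon\mathcal E$. Lemma 2.1 with $\bar V=V$ now gives
$$\Big|\int s\,\tilde\ell'\Big|\le\tfrac\alpha2\sum\|g^k\|^2+C\epsilon K+C_\epsilon\mathcal E.$$
Insert this in (25) and sum (15). Since $\mathcal E\le2\sqrt\eta K+\|z^0\|^2/\sqrt\eta$,
$$E_N+\tfrac{1-\alpha}2\sum\|g^k\|^2\le E_0+C_\epsilon\|z^0\|^2/\sqrt\eta+(C\epsilon+C_\epsilon\sqrt\eta)K.$$
Finally, $\sum\|g^k\|^2\ge R/C$. Choosing first $\epsilon$ and then $\eta$ small gives (19), and Lemma 3.3 applies. ∎

**Theorem 3.4.** The iterates of Algorithm 1 have property (C) in each of the regimes (I), (II) and (III), with $\eta$ and $c_0$ given by Theorems 3.2 and 3.3 for $n=1$ and $\alpha=2D/\pi$.

*Proof.* Combine Lemma 3.1 and (6) with Theorems 3.1–3.3. ∎

## 4 Examples and sharpness

Let $f$ be a real Lipschitz function of period $1$. The largest amplitude of its harmonics is
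$$\|f\|_*=2\max_{j\ge1}\Big|\int_0^1f(t)\mathrm e^{2\pi\mathrm ijt}dt\Big|.$$
For a large integer $T$, put $e_k=f((k+1)/T)-f(k/T)$. We consider two methods.

- **Linearized ADMM:** scheme (2) with $\beta_k=1$ and $\delta_k=\gamma/(1+e_k)$, where $\gamma>3/4$ is fixed, on problems with $\|B\|\le1$.
- **Classical ADMM:** penalties $\beta_k>0$ with $1/\beta_k-\beta_k=e_k$, on problems where $B$ has full column rank.

After the substitution $y\mapsto(B^TB)^{1/2}y$, the second method is (2) with $B^TB=I$ and $\delta_k=\gamma=1$. In both cases $\gamma_k\equiv\gamma$ and $e_k=\mu_k-\beta_k$.

**Theorem 4.1.** The following holds for each of the two methods.

(a) If $\|f\|_*<1$, then for all sufficiently large $T$ the iterates have property (C) on every such problem.

(b) If $\|f\|_*>1$, then for all sufficiently large $T$ there are a problem with $n_1=n_2=1$, $m=2$, $\|A\|=\|B\|=1$ and a starting point for which the iterates are unbounded.

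*Proof.* (a) We first show that $\limsup_n\mathcal A_n(f)\le\|f\|_*$. The Fejér means of $f$ converge uniformly and do not increase $\|\cdot\|_*$. By (6), we may therefore assume that $f$ is a trigonometric polynomial, of degree $d$ say.

For an interval $I$, put $x=n/|I|$. The mean of $\mathrm e^{2\pi\mathrm i(x-j)t}$ over $I$ has modulus at most $\min\{1,x/(\pi n|x-j|)\}$. For $|j|\le d$ we have $x/|x-j|\le1+2d$, except possibly for one $j\ge1$ with $|x-j|<\frac12$. Hence $\mathcal A_n(f)\le\|f\|_*+O(1/n)$, as required.

Now fix $n$ with $\mathcal A_n(f)<1$. We have $e_k=O(1/T)$ and $\beta_k=1+O(1/T)$, so $t_k=k+O(1)$ for $0\le k\le T$. By periodicity,
$$s(t)=f(t/t_T)-f(0)+O(1/T)\quad\text{uniformly in }t.$$
Take $\beta=\min_k\beta_k$. For large $T$, Assumptions A and B and both conditions hold with constants $\Theta,D,n,\alpha<1,c>3/4$ independent of $T$. Also (11) holds with $\eta=O(1/T)$. Theorem 3.2 applies.

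(b) Let $j$ attain the maximum in $\|f\|_*$. Put $h=\pi j/T$ and $\omega=\sqrt\gamma\,h$. Consider
$$\theta_1=\theta_2=0,\quad X=Y=\mathbb R,\quad A=\begin{pmatrix}0\\1\end{pmatrix},\quad B=\begin{pmatrix}\omega\\ \sqrt{1-\omega^2}\end{pmatrix},\quad b=0.\tag{26}$$
The only saddle point is $0$. The $x$-step forces $\tilde\lambda_2^k=0$. So (2) multiplies the vector $(\sqrt\gamma\,y^k,\lambda_1^k)^T$ by
$$\mathsf M_k=\begin{pmatrix}1-h^2\mu_k\beta_k&h\mu_k\\-h\beta_k(1-h^2\mu_k\beta_k)&1-h^2\mu_k\beta_k\end{pmatrix}.$$
With $\mathsf Q=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $\mathsf S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$,
$$\mathsf M_k=\mathrm e^{h\mathsf Q}\Big[I-\tfrac{h^2}2I+\tfrac h2(\mu_k+\beta_k-2)\mathsf Q+\tfrac h2e_k\mathsf S+O(T^{-3})\Big].$$
The number $\mu_k+\beta_k-2$ equals $e_k$ for the first method and $\sqrt{4+e_k^2}-2$ for the second. In both cases its sum over a period is $O(1/T)$. Each bracket is $I+O(T^{-2})$, and $\mathsf{QS}=-\mathsf{SQ}$. Therefore
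$$\mathsf M_{T-1}\cdots\mathsf M_0=(-1)^j\Big[I-\tfrac{Th^2}2I+\tfrac h2\sum_{k=0}^{T-1}e_k\,\mathsf S\,\mathrm e^{2kh\mathsf Q}+O(T^{-2})\Big].$$
The matrix sum is symmetric, with eigenvalues
$$\pm\Big|\sum_{k=0}^{T-1}e_k\mathrm e^{2\mathrm ikh}\Big|=\pm\Big|\int_0^1f'(t)\mathrm e^{2\pi\mathrm ijt}dt\Big|+O(1/T)=\pm\pi j\|f\|_*+O(1/T).$$
So the product over one period has an eigenvalue of modulus
$$1+\frac{\pi^2j^2}{2T}\big(\|f\|_*-1\big)+O(T^{-2}),$$
which exceeds $1$ for large $T$. ∎

**Corollary 4.2.** Let $D>\pi/2$, $c>0$ and $\eta>0$ be arbitrary. There are a problem (1) and parameters with $\beta_k\equiv1$ that satisfy Assumption A with $\Theta=2$, Conditions 1 and 2, and (11), and for which the iterates are unbounded.

*Proof.* The first harmonic of the square wave $D\mathbf 1_{[0,1/2]}$ has amplitude $2D/\pi>1$. Approximate this wave in $L^1(0,1)$ by a periodic Lipschitz $f$ with values in $[0,D]$ and $\|f\|_*>1$. Apply Theorem 4.1(b) to the linearized method with $\gamma>\max\{c,1\}$ and $T$ large. ∎

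The same profile shows that $\pi/2$ is also the critical lag for the classical ADMM with a slowly varying penalty.

**Remark 4.3.** In Theorem 3.2, the bound $c>3/4$ cannot be relaxed and (11) cannot be dropped. Take (26) with $\omega=1$ and $\beta_k=1$. The iteration matrix on $(y,\lambda_1)$ is
$$\begin{pmatrix}1-t&t\\t-1&1-t\end{pmatrix},\qquad t=1/\delta_k.$$
For $\delta_k\equiv3/4$ it has the eigenvalue $-1$, in agreement with [3]. If $\delta_k$ alternates between $4/5$ and $4$, then both conditions hold with $c=4/5$, and the lag is $2/3$ for $\gamma_k\equiv4/3$. Yet the two-step matrix has the eigenvalue $-(5+\sqrt{37})/8<-1$.

## 5 Conclusion

The summability hypothesis in Wang's theorem is the zero-lag case of a wider convergence condition. With small individual changes, or with a sufficiently strict curvature test, every lag below $\pi/2$ is admissible, and no larger bound is. For slow periodic schedules, problems with two scalar unknowns already determine the threshold for all convex problems.

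The constants $\eta$ and $c_0$ are independent of the problem and its dimension, but we have not computed them. Only Theorem 3.1 has explicit constants. The borderline cases $D=\pi/2$ and $\|f\|_*=1$ remain open, and we make no claim about practical speed.
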